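# The Variance of Risk Rewriting Is the Exact Exchange Rate for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk rewriting methods are justified by the small variance of their risk estimators, but the usual link from variance to learning is only an upper bound for one algorithm. We prove an equivalence. Consider two datasets, each made of samples of Poisson size from known mixtures of the class-conditional distributions. The first always admits rewritten risks of no larger variance if and only if every learning algorithm for the second can be matched from the first. For cross-entropy the match is exact, on every distribution and at every sample size, and we characterize all losses with this property. For every nontrivial bounded loss, including the multiclass 0-1 loss, the same threshold governs learning to small excess risk, with the sharp constant. As an application, we find in closed form how many labeled examples a semi-supervised dataset can replace.

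## 1 Introduction

Semi-supervised and weakly supervised learning replace costly labels with cheaper data. The basic quantitative question is the exchange rate: how much of one kind of data does the work of a given amount of another? Van Rooyen and Williamson (2015) posed this question for corrupted labels and gave upper and lower bounds, which in general do not meet.

**Risk Rewriting and Variance.** A rewritten risk is an unbiased estimator of the supervised risk computed from the available data (Natarajan et al., 2013; du Plessis et al., 2014; see Wang et al., 2026). Sakai et al. (2017) used unlabeled data to lower its variance in binary classification. Hirose, Irobe and Kanamori (2026) treated any number of classes and found the minimum variance in a linear family. They also bounded the excess risk of empirical risk minimization by this variance and a covering number.

**Comparison of Experiments.** Blackwell's (1953) order compares experiments over all decision problems. It requires that one experiment simulate the other, which rewriting with negative weights does not provide. Mu et al. (2021) studied its large-sample version for two states.

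The closest earlier work concerns the weaker *less noisy* order of Körner and Marton (1977). This order passes to product channels and is characterized by χ² and other operator convex divergences (Makur and Polyanskiy, 2018; Makur and Zheng, 2020). It has been studied for Poisson channels (Kim et al., 2016) and applied to reconstruction problems (Polyanskiy and Wu, 2020). Our Lemma 3 adapts that theory. For two label channels acting on the same inputs, the cross-entropy guarantee below is a consequence of it.

**What Remains Open.** A smaller generalization bound does not show that one dataset is better than another. It also says nothing about algorithms that succeed without uniform convergence, for example by exploiting clusters or manifolds. The general reduction of Hopkins et al. (2024) handles arbitrary algorithms, but multiplies the sample size by $1/\epsilon^2$ at accuracy $\epsilon$. The less noisy order does not by itself control multiclass classification error.

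This paper makes four contributions.

- We prove that variance reduction is necessary and sufficient for matching all learners (Theorem 2).
- We identify exactly the losses for which the match costs nothing (Theorem 3).
- We show that the same threshold is sharp for every bounded loss (Theorems 4–6). The main tool is a correlation inequality for Poisson samples (Lemma 1).
- We compute the guaranteed value of unlabeled data in the setting of Hirose et al. (Theorem 7).

## 2 Problem setting

The labels are $1,\dots,k$, with known positive priors $\theta$. The input space $\mathcal X$ is a standard Borel space with a σ-finite measure $\nu$. We assume it contains infinitely many disjoint sets of finite positive measure, called *cells*. Lebesgue measure on $\mathbb R^d$ is an example.

A distribution $P$ with class-conditional densities $p_i$ is described by
$$f(x)=(\theta_ip_i(x))_{i=1}^k,\qquad \eta(x)=f(x)\Big/\sum_i f_i(x).$$
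Let $\Delta$ be the probability simplex. Fix a closed convex $\Gamma\subseteq\Delta$ whose interior $\Gamma^\circ$, taken in the affine hull of $\Delta$, contains $\theta$. Let $\mathcal P_\Gamma$ consist of all distributions with priors $\theta$ and $\eta(x)\in\Gamma$ almost surely. The choice $\Gamma=\Delta$ is the distribution-free setting. Smaller sets express class overlap.

**Data Designs.** A *source* is a sample from a known mixture $\sum_iM_ip_i$. Its size is Poisson with mean $n$; Section 7.2 treats fixed sizes. It is thus a Poisson process with intensity $\langle\lambda,f(x)\rangle$, where $\lambda_i=nM_i/\theta_i$.

A *design* $\Lambda=(\lambda_s)$ is a finite list of independent sources, and $t\Lambda$ multiplies all sizes by $t$. Its data $D=(D_s)$ record the source of each example. With $e_i$ the standard basis vectors, the main examples are as follows.

- $n$ labeled examples form the design $(ne_1,\dots,ne_k)$.
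- $n_i$ examples of each class $i$ and $n_U$ unlabeled examples form $\Lambda_{\rm SSL}=(N_1e_1,\dots,N_ke_k,n_U\mathbf 1)$, where $N_i=n_i/\theta_i$.
- $n$ noisy, partial or complementary labels with transition matrix $T$ have $\lambda_s=nT(s\mid\cdot)$.

**Losses and Learners.** Predictions lie in a compact convex subset $\mathcal A$ of a Euclidean space. Each $l(\cdot,y):\mathcal A\to[0,\infty]$ is convex, continuous, and finite on the relative interior. With $\mathcal A=\Delta$, this covers cross-entropy $-\log a_y$ and the 0-1 loss $1-a_y$ of a randomized label. Any bounded loss fits after passing to the closed convex hull of its loss vectors. Define
$$L(\eta)=\min_a\sum_y\eta_yl(a,y),\qquad r(a,\eta)=\sum_y\eta_yl(a,y)-L(\eta).$$
The function $L$ is concave and continuous. The loss is *nontrivial* if some two points of $\Gamma^\circ$ have no common optimal prediction.

A *learner* is any measurable map $A(D,x)\in\mathcal A$. By convexity, further randomization does not help. For an independent test pair $(X,Y)\sim P$, its risk and excess risk are
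$$R_P(A)=\mathbb E\,l(A(D,X),Y),\qquad \mathcal E_P(A)=\mathbb E\,r(A(D,X),\eta(X)).$$

### 2.1 Rewritten risks

Let $z:\mathcal X\to\mathbb R^k$ be bounded, for example $z_y(x)=l(g(x),y)$ for a predictor $g$. A *rewritten risk* for $z$ is a statistic
$$\hat R=\langle c,\theta\rangle+\sum_s\sum_{x\in D_s}\phi_s(x),\qquad c+\sum_s\phi_s(x)\lambda_s=z(x)\ \text{ for all }x,$$
where $c\in\mathbb R^k$. It is unbiased for $\mathbb E\,z_Y(X)$. Write $V_\Lambda(P,z)$ for the infimum of its variance, with value $\infty$ if no rewriting exists. Fixed sample sizes give the same infimum, because the means of the $\phi_s$ can be absorbed into $c$.

The family $S_{lin}$ of Hirose et al. corresponds to $\phi_U=\langle b,z\rangle/n_U$ and $\phi_i=(z_i-\langle b,z\rangle)/N_i$ with $b\in\mathbb R^k$. We also allow the coefficients to depend on $x$.

## 3 Our framework: comparing designs by variance

**Definition 1 (Variance order).** We write $\Lambda\succeq\Lambda'$ if $V_\Lambda(P,z)\le V_{\Lambda'}(P,z)$ for all $P\in\mathcal P_\Gamma$ and all bounded $z$.

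### 3.1 A matrix form of the variance order

Define
$$v_\Lambda(f,z)=\min\Big\{\sum_s\phi_s^2\langle\lambda_s,f\rangle:\sum_s\phi_s\lambda_s=z\Big\},\qquad J_\Lambda(f)=\sum_s\frac{\lambda_s\lambda_s^\top}{\langle\lambda_s,f\rangle}.$$

**Theorem 1 (Minimum variance).** We have
$$V_\Lambda(P,z)=\inf_c\int v_\Lambda(f(x),z(x)-c)\,d\nu.$$
Moreover, $\Lambda\succeq\Lambda'$ if and only if $J_\Lambda(\eta)-J_{\Lambda'}(\eta)$ is positive semidefinite for every $\eta\in\Gamma^\circ$.

The order is therefore a condition on $k\times k$ matrices, and is unchanged when both designs are scaled by $t$.

### 3.2 The equivalence

**Theorem 2 (Variance reduction is equivalent to better learning).** Fix any nontrivial bounded loss $l$. For any two designs, the following are equivalent.

1. $\Lambda\succeq\Lambda'$.
2. Under cross-entropy, for every $t>0$ and every learner $A$ for $t\Lambda'$, some learner $B$ for $t\Lambda$ satisfies
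$$R_P(B)\le R_P(A)\quad\text{for all }P\in\mathcal P_\Gamma .$$
3. Under $l$, for all $\zeta,\alpha>0$ there is $\epsilon>0$ with the following property. For every $t>0$ and every learner $A$ for $t\Lambda'$, some learner $B$ for $(1+\zeta)t\Lambda$ satisfies
$$\mathcal E_P(A)\le\epsilon\ \Longrightarrow\ \mathcal E_P(B)\le\alpha\quad\text{for all }P\in\mathcal P_\Gamma .$$

The learner $B$ does not depend on $P$. If $A$ benefits from sparsity, clusters or a neural network prior, then $B$ inherits the guarantee on the same distributions. Statement 2 also transfers every bound on expected excess cross-entropy over a hypothesis class, with its constant. The next three sections give quantitative versions.

## 4 Losses with an exact match

For $u\in\mathbb R^k$ and $v\in(0,\infty)^k$, put
$$F_{u,v}(\mu)=-\frac{\langle u,\mu\rangle^2}{\langle v,\mu\rangle}.$$
Up to a linear term, this is the Bayes risk of the weighted squared loss $v_y(a-u_y/v_y)^2$. Let $\mathcal C$ be the uniform closure on $\Delta$ of the convex cone generated by these functions and all linear functions.

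**Theorem 3 (Characterization of exact losses).**

(a) Suppose $L\in\mathcal C$ and $\Lambda\succeq\Lambda'$. For every learner $A$ for $\Lambda'$, some learner $B$ for $\Lambda$ has $R_P(B)\le R_P(A)$ for all $P\in\mathcal P_\Gamma$.

(b) Suppose $L\notin\mathcal C$, and take $\Gamma=\Delta$. There are priors $\theta$, designs $\Lambda\succeq\Lambda'$ and $\epsilon_0>0$ with the following property. For every integer $t\ge1$, there is a learner $A$ for $t\Lambda'$ such that every learner $B$ for $t\Lambda$ has $R_P(B)\ge R_P(A)+\epsilon_0$ for some $P$.

(c) Cross-entropy and the Brier loss have $L\in\mathcal C$. The 0-1 loss does not.

Part (a) has no error term and no dependence on the number of classes.

## 5 The 0-1 loss and other bounded losses

### 5.1 Finite decision problems

A *finite prior* is a random index $\omega$ with finitely many values, together with distributions $P_\omega\in\mathcal P_\Gamma$. Given $m\ge2$ actions with costs $r_a(\omega)\in[0,1]$, let
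$$\operatorname{Cost}(\Lambda)=\mathbb E\min_a\mathbb E[r_a(\omega)\mid D].$$

**Theorem 4 (Finite decision problems).** Suppose $\Lambda\succeq\Lambda'$. If $m=2$, then $\operatorname{Cost}(\Lambda)\le2\operatorname{Cost}(\Lambda')$. For every $m$ and $\zeta\in(0,1]$,
$$\operatorname{Cost}((1+\zeta)\Lambda)\le5\operatorname{Cost}(\Lambda')^{\zeta^2/(6m^2)}.$$

The difficulty for $m\ge3$ is that several actions may be good. A rule can almost always find one of them without reliably finding any particular one. Its success then need not solve any binary testing problem. The next inequality shows that a slightly larger sample removes this obstacle. Here $+$ denotes the union of samples.

**Lemma 1 (Correlation inequality).** Let $m\ge2$, $\zeta\in(0,1]$ and $q=\lceil2m/\zeta^2\rceil$. Let $D,Z_1,\dots,Z_m$ be independent Poisson processes with finite intensities $\kappa,\zeta\kappa,\dots,\zeta\kappa$. For any measurable sets $S_1,\dots,S_m$ of samples,
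$$\Pr(D+Z_a\in S_a\text{ for all }a)\ \ge\ \prod_{a=1}^m\Pr(D+Z_a\in S_a)^q .$$

The exponent does not depend on $\kappa$. The inequality is in the spirit of reverse hypercontractivity (Mossel et al., 2013), but the noise here can only add examples.

### 5.2 Excess risk

**Theorem 5 (Bounded losses).** Suppose $\Lambda\succeq\Lambda'$. Let $A$ be a learner for $\Lambda'$, and let $\zeta,\epsilon\in(0,1]$.

(a) For the binary 0-1 loss, some learner $B$ for $\Lambda$ has $\mathcal E_P(B)\le2\mathcal E_P(A)$ for all $P\in\mathcal P_\Gamma$.

(b) For the $k$-class 0-1 loss, some learner $B$ for $(1+\zeta)\Lambda$ has $\mathcal E_P(B)\le5\epsilon^{\zeta^2/(6k^2)}$ for all $P\in\mathcal P_\Gamma$ with $\mathcal E_P(A)\le\epsilon$.

(c) For any loss with values in $[0,1]$ and any $\alpha\in(0,1)$, statement (b) holds with the bound $\alpha+5\epsilon^{\zeta^2/(6m^2)}$, where $m=\lceil1/\alpha\rceil^k$.

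Part (a) preserves every convergence rate, including exponential rates. The exponents in (b) and (c) suffice to locate the threshold, and we do not claim that they are optimal.

## 6 Learning when the variance is larger

**Theorem 6 (Converse).** Suppose $\Lambda\not\succeq\Lambda'$, and fix any nontrivial loss. There are $c_0,\epsilon_0>0$ and finite families $\mathcal Q_t\subset\mathcal P_\Gamma$ such that, for all large $t$,
$$\inf_{A\text{ for }t\Lambda'}\ \max_{P\in\mathcal Q_t}\mathcal E_P(A)\le e^{-c_0t},\qquad \inf_{B\text{ for }t\Lambda}\ \max_{P\in\mathcal Q_t}\mathcal E_P(B)\ge\epsilon_0 .$$

Any violation of the variance inequality, however small, thus produces a separation that no algorithm can overcome.

## 7 The value of unlabeled data

### 7.1 A closed form

Order the classes so that $N_1\le\dots\le N_k$. Let $n^*$ be the largest $n$ with $\Lambda_{\rm SSL}\succeq(ne_1,\dots,ne_k)$. By Theorem 2, this is exactly the number of labeled examples that the dataset can replace for all learners.

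**Theorem 7 (Equivalent number of labeled examples).** With $\sqrt\eta$ taken coordinatewise,
$$n^*=\min_{\eta\in\Gamma}\ \lambda_{\min}\Big(\operatorname{diag}(N_1,\dots,N_k)+n_U\sqrt\eta\sqrt\eta^{\top}\Big)\in[N_1,N_2].$$
If $\Gamma=\Delta$, then $n^*=N_1$.

Suppose instead that $\Gamma=\{\eta\in\Delta:\eta_1\ge\tau\}$ with $0<\tau<\theta_1$, and that $N_1<N_2$ and $n_U>0$. Then $n^*$ is the unique solution in $(N_1,N_2)$ of
$$\frac{\tau}{n-N_1}=\frac1{n_U}+\frac{1-\tau}{N_2-n}.$$
In particular, $n^*\to(1-\tau)N_1+\tau N_2$ as $n_U\to\infty$.

Unlabeled data let the other classes substitute for the scarcest one, at a rate set by class overlap. For example, take $\theta=(1/2,1/2)$, $n_1=1{,}000$, $n_2=100{,}000$ and $\tau=0.05$. Abundant unlabeled data raise $n^*$ from $2{,}000$ to $11{,}900$.

Without overlap, or with class sizes proportional to the priors, no gain can be guaranteed against all learners. Gains for a particular predictor and distribution, as studied by Hirose et al., remain possible.

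### 7.2 Fixed sample sizes

A learner for Poisson sizes with means $tn_s$ can be run on fixed samples larger by a factor $1+\zeta$, where $\zeta\le1$. Draw the Poisson sizes and use that many examples. If too few are available, output a fixed prediction with finite loss. The reverse simulation is the same.

Since losses are nonnegative, either simulation raises the risk by at most $O(\sum_se^{-c\zeta^2tn_s})$, with $c>0$ absolute. The thresholds above therefore also hold for fixed sizes as $t\to\infty$.

### 7.3 A distribution-free example

For $n$ binary labels flipped with probability $\rho<1/2$,
$$v(\eta,z)=\frac{\eta_1z_1^2+\eta_2z_2^2+\sigma_\rho^2(z_1-z_2)^2}{n},\qquad \sigma_\rho^2=\frac{\rho(1-\rho)}{(1-2\rho)^2}.$$
Take $\Gamma=\Delta$ and $0<\rho'\le\rho$. Then $n$ labels at noise rate $\rho$ replace $n'$ labels at rate $\rho'$ exactly when $n/n'\ge\sigma_\rho^2/\sigma_{\rho'}^2$. For rates $0.2$ and $0.1$ this ratio is $256/81$. The familiar factor $(1-2\rho)^{-2}$ would suggest $16/9$.

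## 8 Conclusions

We showed that the variance of optimally rewritten risks determines when one dataset can replace another for all learners. The replacement is exact for cross-entropy, and the threshold is sharp for every nontrivial bounded loss.

The results are statistical. The learner $B$ comes from a minimax argument, need not be efficient, and may predict outside the hypothesis class of $A$. Efficient constructions for specific learners, and the best exponent in Theorem 5(b), remain open.

## Appendix A: Proofs

In the constructions, densities are constant on each cell. The *mass vector* of a cell is the integral of $f$ over it.

We use one elementary identity repeatedly. Let $D_n$ be an i.i.d. sample of Poisson size with mean $n$, let $o$ be one further example, and let $G$ be bounded. Differentiating the Poisson weights gives
$$\frac{d}{dn}\mathbb E\,G(D_n)=\mathbb E[G(D_n+o)-G(D_n)].\tag{1}$$

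### Proof of Theorem 1

The variance of $\hat R$ is $\int\sum_s\phi_s^2\langle\lambda_s,f\rangle\,d\nu$. Minimizing at each $x$ gives the formula; the minimizer of least norm is measurable.

For $f$ with positive coordinates, Lagrange duality gives
$$v_\Lambda(f,z)=\sup_\delta\{2\langle z,\delta\rangle-\delta^\top J_\Lambda(f)\delta\}.$$
Convex conjugation reverses order. Hence $v_\Lambda(f,\cdot)\le v_{\Lambda'}(f,\cdot)$ if and only if $J_\Lambda(f)-J_{\Lambda'}(f)$ is positive semidefinite.

Suppose the matrix condition holds. For $f$ in the cone over $\Gamma$ and $h>0$, the vector $f+h\theta$ lies in the cone over $\Gamma^\circ$. Also, $v_\Lambda(f+h\theta,z)$ decreases to $v_\Lambda(f,z)$ as $h\downarrow0$. By homogeneity, the comparison of $v$ holds on the whole cone, so $\Lambda\succeq\Lambda'$.

Conversely, fix $\eta\in\Gamma^\circ$ and $z_0\in\mathbb R^k$. Give two cells the mass vector $w\eta$ and a third $\theta-2w\eta$. For small $w>0$ this distribution is in $\mathcal P_\Gamma$. Let $z$ equal $z_0,-z_0,0$ on these cells. Since $v_\Lambda(\eta,\cdot)$ is convex and even, $c=0$ is optimal. Thus $V_\Lambda(P,z)=2w\,v_\Lambda(\eta,z_0)$, and likewise for $\Lambda'$. This gives the matrix condition. ∎

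### Two auxiliary lemmas

The first is a standard minimax principle.

**Lemma 2.** Fix a design, a family $\mathcal Q\subseteq\mathcal P_\Gamma$ and finite bounds $b(P)$. Suppose $\inf_B\mathbb E_\pi R_P(B)\le\mathbb E_\pi b(P)$ for every finitely supported prior $\pi$ on $\mathcal Q$. Then one learner satisfies $R_P(B)\le b(P)$ for all $P\in\mathcal Q$.

*Proof.* One σ-finite measure dominates all laws of $(D,X)$. Learners form a convex weak-* compact subset of the corresponding $L^\infty$ space.

Each $l(\cdot,y)$ is an increasing limit of maxima of finitely many affine functions. The integral of such a maximum is a supremum, over measurable partitions, of weak-* continuous affine functionals. Hence $R_P$ is convex and lower semicontinuous. By compactness, it suffices to treat finite $\mathcal Q$.

The set
$$W=\{w\in\mathbb R^{\mathcal Q}:\text{some }B\text{ has }R_P(B)\le w_P\text{ for all }P\}$$
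is nonempty, closed, convex and upward closed. If $b\notin W$, separation gives $\pi\ge0$ with $\inf_W\langle\pi,w\rangle>\langle\pi,b\rangle$. Since $W$ is nonnegative, this persists after adding a small positive number to each coordinate of $\pi$. Normalizing $\pi$ contradicts the hypothesis. ∎

**Lemma 3.** Suppose $\Lambda\succeq\Lambda'$, with data $D$ and $D'$. Take a finite prior and functions $u(\omega)\in\mathbb R$, $v(\omega)\ge0$, where $u=0$ whenever $v=0$. Then, with $0/0=0$,
$$\mathbb E\frac{\mathbb E[u\mid D]^2}{\mathbb E[v\mid D]}\ \ge\ \mathbb E\frac{\mathbb E[u\mid D']^2}{\mathbb E[v\mid D']}.$$

*Proof.* Reweighting the prior by $v$ and replacing $u$ by $u/v$ reduces the claim to $v=1$.

Let $D^t$ combine the designs $t\Lambda$ and $(1-t)\Lambda'$, and put $\Phi(t)=\mathbb E\big[\mathbb E[u\mid D^t]^2\big]$. Sample sizes are independent of $\omega$, so the posterior is a function of the data that does not depend on $t$. Define
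$$\bar f(x)=\mathbb E[f_\omega(x)\mid D^t],\qquad \delta(x)=\operatorname{Cov}(u,f_\omega(x)\mid D^t).$$

Given $D^t$, one more example from source $s$ has density $\langle\lambda_s,\bar f(x)\rangle/n_s$, where $n_s=\langle\lambda_s,\theta\rangle$. It moves the posterior mean of $u$ by $\langle\lambda_s,\delta(x)\rangle/\langle\lambda_s,\bar f(x)\rangle$. This increment has mean zero, so (1) gives
$$\Phi'(t)=\mathbb E\int\left[\sum_{\lambda\in\Lambda}\frac{\langle\lambda,\delta\rangle^2}{\langle\lambda,\bar f\rangle}-\sum_{\lambda\in\Lambda'}\frac{\langle\lambda,\delta\rangle^2}{\langle\lambda,\bar f\rangle}\right]d\nu .$$

By convexity, $\bar f(x)$ lies in the cone over $\Gamma$. Theorem 1 makes the integrand nonnegative when $\bar f$ is replaced by $\bar f+h\theta$. Coordinatewise, $|\delta|\le2\max|u|\,\bar f$, so a zero denominator has a zero numerator. We may therefore let $h\downarrow0$. Hence $\Phi(1)\ge\Phi(0)$. ∎

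### Proof of Theorem 2

Statement 1 implies statement 2 by Theorem 3(a,c), and statement 3 by Theorem 5(c).

If statement 1 fails, Theorem 1 shows that $(1+\zeta)\Lambda\not\succeq\Lambda'$ for all sufficiently small $\zeta\ge0$. Theorem 6 then contradicts both statements 2 and 3. ∎

### Proof of Theorem 3

**(a)** Under a finite prior on $P$, the Bayes risk is $\mathbb E\,L(\mathbb E[e_Y\mid X,D])$. Condition on $X$ and apply Lemma 3 with $\omega=(P,Y)$. For each $F_{u,v}$, the corresponding expectation is no larger under $\Lambda$ than under $\Lambda'$. For linear functions the two are equal. The comparison passes to all of $\mathcal C$.

Now apply Lemma 2 with $b(P)=R_P(A)$, on the family where this is finite.

**(b) Step 1: the designs.** The Hahn–Banach and Riesz theorems give finite positive measures $\sigma,\sigma'$ on $\Delta$ with
$$\int F\,d\sigma\le\int F\,d\sigma'\quad(F\in\mathcal C),\qquad \int L\,d\sigma>\int L\,d\sigma'.\tag{2}$$
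In particular, they agree on linear functions.

We can take both measures to be finitely supported. Choose a fine triangulation of $\Delta$. Spread $\sigma$ to its vertices by barycentric coordinates, and contract $\sigma'$ to its barycenter on each piece. Members of $\mathcal C$ are concave, so the first inequality persists. The second persists by uniform continuity.

Choose an interior point $\theta$ where $L$ is differentiable. For each atom $\mu$ of $\sigma$, put the source $\lambda=\sigma(\{\mu\})\,\mu/\theta$ in $\Lambda$, with coordinatewise division. Define $\Lambda'$ from $\sigma'$ in the same way. Then
$$\delta^\top J_\Lambda(\eta)\delta=-\int F_{\delta/\theta,\,\eta/\theta}\,d\sigma ,$$
so $\Lambda\succeq\Lambda'$.

**Step 2: a prior on two cells.** Draw a label $Z\sim\theta$. For small $w>0$, give cell 0 the mass vector $we_Z$ and cell 1 the mass vector $\theta-we_Z$. Before seeing data, the predictive label distribution is $\theta$ in both cells. Put
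$$G(\mu)=L(\theta)+\langle\nabla L(\theta),\mu-\theta\rangle-L(\mu).$$
Then $G(\mu)=o(\|\mu-\theta\|)$ as $\mu\to\theta$. One example reduces the Bayes risk by the expectation of $G$ at the updated predictive distribution.

An example from source $\mu$ falls in cell 0 with probability $w$. The posterior of $Z$ is then $\mu$, and otherwise it is $\theta+O(w)$. A posterior $\pi$ gives the predictive distribution $\pi$ in cell 0 and $\theta+O(w\|\pi-\theta\|)$ in cell 1.

The case where both the example and the test input lie in cell 0 thus contributes $w^2G(\mu)$. Each of the other three cases contributes $o(w^2)$. By (1), the Bayes risk from $t\Lambda$ has derivative
$$-w^2\int G\,d\sigma+o(w^2)$$
at $t=0$. By (2), $\int G\,d\sigma<\int G\,d\sigma'$. Fix a small $w$ and then a small $t_0$. The Bayes risk from $t_0\Lambda$ exceeds that from $t_0\Lambda'$ by some $2\epsilon_0>0$. Rescale both designs by $t_0$.

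**Step 3: large samples.** For integer $t$, use $t$ independent copies of this prior on disjoint cells, dividing all masses by $t$. Under $t\Lambda$ or $t\Lambda'$, the copies receive independent data with the same law as in Step 2. Both Bayes risks are unchanged. Take $A$ within $\epsilon_0$ of its Bayes risk.

**(c)** The Brier loss has $L=1+\sum_iF_{e_i,\mathbf 1}$. For cross-entropy, use
$$-x\log x=\int_0^\infty\frac{x(1-x)}{(1+s)(x+s)}\,ds=\int_0^\infty\Big(\frac{1+s-x}{1+s}-\frac{s}{x+s}\Big)ds .$$
At $x=\mu_i$, the integrand is linear on $\Delta$ plus $sF_{\mathbf 1,\,e_i+s\mathbf 1}(\mu)$. It lies between $0$ and $\min(1,s^{-2})$, so truncated Riemann sums converge uniformly. Entropy therefore belongs to $\mathcal C$.

Along a line, write $F_{u,v}=-U^2/V$ with $U,V$ affine. Its second derivative is $-2(U'V-UV')^2/V^3$, and the numerator is constant. On a closed segment inside the open simplex, $\max V/\min V$ is bounded independently of $v$.

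The midpoint concavity gaps on any two fixed subsegments are thus within a constant factor of each other. This property passes to $\mathcal C$. It fails for $1-\max_i\mu_i$, which is affine on one part of a segment and has a kink on another. ∎

### Proof of Lemma 1

**Step 1: interpolation.** For a sample $d$, let $M_a(t,d)$ be the probability that $d$, joined with an independent Poisson process of intensity $(1+\zeta)(1-t)\kappa$, belongs to $S_a$. By (1),
$$\partial_tM_a(t,d)=-(1+\zeta)\int[M_a(t,d+o)-M_a(t,d)]\,\kappa(do).$$
Let $D^t,Z_1^t,\dots,Z_m^t$ be independent, with intensities $t\kappa,t\zeta\kappa,\dots,t\zeta\kappa$. Set
$$\Pi=\prod_aM_a(t,D^t+Z_a^t)^q,\qquad\Phi(t)=\mathbb E\,\Pi .$$
The lemma states that $\Phi(1)\ge\Phi(0)$.

On $\{\Pi>0\}$, let $1+\xi_a(o)\ge0$ be the factor by which adding $o$ multiplies $M_a$. Differentiate with respect to the intensity of $D^t$, the intensities of the $Z_a^t$, and the explicit $t$. This gives
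$$\Phi'(t)\ge\mathbb E\Big[\mathbf 1\{\Pi>0\}\,\Pi\int H(\xi(o))\,\kappa(do)\Big],$$
where
$$H(\xi)=\prod_a(1+\xi_a)^q-1-q\sum_a\xi_a+\zeta\sum_a\psi(\xi_a),\qquad\psi(x)=(1+x)^q-1-qx\ge0 .$$
On $\{\Pi=0\}$, the explicit derivative vanishes because $q\ge2$, and adding an example cannot decrease $\Pi$. It remains to show $H\ge0$ on $[-1,\infty)^m$.

**Step 2: all $\xi_a\ge-\zeta/2$.** The function
$$\psi(x)/x^2=\int_0^1(1-s)\psi''(sx)\,ds$$
is nondecreasing on $[-1,\infty)$. Since $q\zeta\ge4$, we have $\psi(-\zeta/2)\ge q\zeta/2-1\ge q\zeta/4$. Hence $\zeta\psi(\xi_a)\ge q\xi_a^2$.

The inequalities $e^x\ge1+x$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ give
$$\prod_a(1+\xi_a)^q\ge1+q\sum_a(\xi_a-\xi_a^2).$$
Thus $H\ge0$.

**Step 3: some $\xi_a<-\zeta/2$.** Drop the product from $H$. That index contributes $\zeta\psi(\xi_a)-q\xi_a\ge q\zeta/2$. Any other coordinate $x\le0$ contributes at least zero. A coordinate $x>0$ contributes at least
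$$\zeta\binom q2x^2-qx\ge-\frac{q}{2\zeta(q-1)}\ge-\frac1\zeta .$$
Therefore $H\ge q\zeta/2-1-(m-1)/\zeta\ge0$. ∎

### Proof of Theorem 4

**Step 1: two actions.** Put $\mu_a=\mathbb E[r_a\mid D]$. We have
$$\tfrac12\min(\mu_1,\mu_2)\le\mu_1-\frac{\mu_1^2}{\mu_1+\mu_2}\le\min(\mu_1,\mu_2).$$
Lemma 3 with $u=r_1$ and $v=r_1+r_2$ proves the first claim.

**Step 2: one action is found reliably.** Take $\epsilon\in(0,1]$ with $\epsilon\ge\operatorname{Cost}(\Lambda')$, and let $\hat a$ be a Bayes rule for $\Lambda'$.

Draw $D^+$ from $(1+\zeta)\Lambda'$. Keeping each example independently with probability $1/(1+\zeta)$ gives data $D$ from $\Lambda'$. Define
$$T_a(D^+)=\Pr(\hat a(D)=a\mid D^+),\qquad S_a=\{T_a<\sqrt\epsilon\}.$$
The probability is over the thinning, so $T_a$ does not depend on $\omega$.

Fix $\omega$, and use the processes of Lemma 1 on the space of pairs (source, input). Each $(D,D+Z_a)$ has the law of $(D,D^+)$. Hence
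$$\begin{aligned}\Pr\nolimits_\omega(D+Z_a\in S_a\text{ for all }a)&\le\sum_a\Pr\nolimits_\omega(\hat a(D)=a,\ D+Z_a\in S_a)\\&=\sum_a\mathbb E_\omega[T_a\mathbf 1_{S_a}]\le m\sqrt\epsilon .\end{aligned}$$
By Lemma 1, some action $a^*(\omega)$ satisfies
$$\Pr\nolimits_\omega(D^+\in S_{a^*(\omega)})\le\gamma:=(m\sqrt\epsilon)^{1/(mq)} .$$

**Step 3: reduction to two actions.** For each $a$, consider the problem in which accepting $a$ costs $r_a(\omega)$ and rejecting it costs $\mathbf 1\{a^*(\omega)=a\}$. From $D^+$, accept when $T_a\ge\sqrt\epsilon$. The total expected cost of these $m$ rules is at most
$$\epsilon^{-1/2}\sum_a\mathbb E[r_aT_a]+\gamma\le\sqrt\epsilon+\gamma .$$
By Step 1, there are rules for $(1+\zeta)\Lambda$ with total expected cost at most $2(\sqrt\epsilon+\gamma)$.

Run them all on the same data. Output any accepted action, or an arbitrary action if none is accepted. The cost of this output is at most the total cost of the $m$ rules, since in the latter case $a^*(\omega)$ was rejected.

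Finally, $q\ge4$ gives $m^{1/(mq)}\le1.1$, and $2mq\le6m^2/\zeta^2$. So the cost is at most $5\epsilon^{\zeta^2/(6m^2)}$. Let $\epsilon$ decrease to $\operatorname{Cost}(\Lambda')$. ∎

### Proof of Theorem 5

Fix a finite prior and condition on $X=x$. For the 0-1 loss, use the costs $r_a=\max_y\eta_y(x)-\eta_a(x)$. The Bayes excess risk is the average over $X$ of the resulting Bayes cost.

For (a), apply the first claim of Theorem 4. Then use Lemma 2 with $b(P)=\mathbb E_PL(\eta(X))+2\mathcal E_P(A)$.

For (b), restrict priors to $\{P:\mathcal E_P(A)\le\epsilon\}$. Apply the second claim of Theorem 4, Jensen's inequality over $X$, and Lemma 2.

For (c), partition $[0,1]^k$ into $m$ cubes of side at most $\alpha$. Choose one prediction $a_j$ for each cube containing a loss vector, with repetitions to reach $m$. Use the costs
$$r_j=\big(r(a_j,\eta(x))-\alpha\big)_+ .$$
Rounding $A$ to these predictions has expected cost at most $\epsilon$. Conversely, the excess risk of a rule is at most $\alpha$ plus its cost. Now argue as in (b). ∎

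### Proof of Theorem 6

By Theorem 1, there are $\eta\in\Gamma^\circ$ and $\delta\in\mathbb R^k$ with
$$j:=\delta^\top J_\Lambda(\eta)\delta<j':=\delta^\top J_{\Lambda'}(\eta)\delta .$$

**Step 1: two channels.** For small $h>0$, both $\eta\pm h\delta$ lie in the cone over $\Gamma^\circ$. Consider the channel that maps $Z\in\{\pm1\}$ to independent Poisson counts with means $\langle\lambda_s,\eta+hZ\delta\rangle$ and $\langle\lambda_s,\eta-hZ\delta\rangle$, over all sources of $\Lambda$.

Let $Q_\pm$ be its output laws, $\bar Q$ their average, and $Q_0$ the law at $h=0$. By symmetry the uniform input attains capacity, which equals
$$\mathrm{KL}(Q_+\|Q_0)-\mathrm{KL}(\bar Q\|Q_0).$$
In nats, the first term is $h^2j+O(h^4)$. The second is at most $\chi^2(\bar Q\|Q_0)=\cosh(2h^2j)-1=O(h^4)$.

The same holds for $\Lambda'$ with $j'$. Fix $h$ so that the capacities, now in bits, satisfy $C<C'$. Choose $C_0\in(C,C')$.

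We use the channel coding theorem (Gallager, 1968, Chapter 5): at any rate below capacity, a discrete memoryless channel has block codes whose maximal error probability decays exponentially in the block length. The counts can be truncated to a finite alphabet while keeping the capacity above $C_0$. We obtain codes
$$W\in\{0,1\}^b\longmapsto Z(W)\in\{\pm1\}^d,\qquad b=\lfloor C_0d\rfloor,$$
that the second channel decodes with error $e^{-\Omega(d)}$.

**Step 2: the family.** By nontriviality, there are $\eta^0,\eta^1\in\Gamma^\circ$ with
$$g_0:=\min_a[r(a,\eta^0)+r(a,\eta^1)]>0 .$$
Put $K=\sum_{\lambda\in\Lambda}\langle\lambda,\eta^0+\eta^1\rangle$. Choose $w\in(0,1]$ with $C/C_0+wK<1$. Let $d=\lfloor\beta t\rfloor$ for a small constant $\beta>0$. Define $P_W$ using three kinds of cells.

- For $i\le d$, a *code pair* has mass vectors $(\eta+hZ_i(W)\delta)/t$ and $(\eta-hZ_i(W)\delta)/t$.
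- For $i\le b$, a *target pair* has mass vectors $w\eta^{W_i}/t$ and $w\eta^{1-W_i}/t$.
- One last cell brings the total mass vector to $\theta$.

The last cell does not depend on $W$, and its mass vector is $\theta+O(\beta)$. Hence $P_W\in\mathcal P_\Gamma$ for small $\beta$. Let $\mathcal Q_t=\{P_W\}$.

**Step 3: learning from $t\Lambda'$.** The counts in each code pair are one use of the second channel. Decode $W$ and predict optimally for the decoded distribution.

The code and target cells use finitely many posteriors, all of full support. Their optimal predictions therefore have uniformly bounded losses. The last cell is known. Thus the excess risk is $e^{-\Omega(t)}$.

**Step 4: learning from $t\Lambda$.** Let $W$ be uniform. Each code pair carries at most $C$ bits about $W$. The number of examples in a target pair is independent of $W$ and has mean $wK$. That pair depends on only one bit and is uninformative when empty, so it carries at most $wK$ bits. Conditional independence gives
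$$I(W;D)\le dC+bwK .$$
Hence $\limsup_{t\to\infty} I(W;D)/b<1$.

Let $\bar p$ be the average Bayes error in guessing the bits of $W$. Fano's inequality gives $h_2(\bar p)\ge1-I(W;D)/b$, where $h_2$ is binary entropy. So $\bar p\ge p_0>0$ for large $t$.

In the first cell of target pair $i$, any prediction has posterior expected regret at least $g_0\min_v\Pr(W_i=v\mid D)$. The average excess risk is therefore at least $(bw/t)\,g_0p_0$, which converges to $C_0\beta wg_0p_0>0$. ∎

### Proof of Theorem 7

For $\eta\in\Gamma^\circ$,
$$J_{\Lambda_{\rm SSL}}(\eta)=\operatorname{diag}(N_i/\eta_i)+n_U\mathbf 1\mathbf 1^\top ,$$
while $n$ labeled examples have matrix $n\operatorname{diag}(1/\eta_i)$. Multiply the difference on both sides by $\operatorname{diag}(\sqrt\eta)$. Theorem 1 and continuity give the eigenvalue formula.

Rank-one interlacing gives $N_1\le n^*\le N_2$. When $\Gamma=\Delta$, the choice $\eta=e_2$ attains $N_1$.

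For $N_1<n<N_2$, the matrix inequality reads
$$\sum_{i\ge2}\frac{(N_i-n)\delta_i^2}{\eta_i}+n_U\Big(\sum_i\delta_i\Big)^2\ge\frac{(n-N_1)\delta_1^2}{\eta_1}\qquad\text{for all }\delta .$$
Minimizing the left side over $\delta_2,\dots,\delta_k$ by Cauchy–Schwarz turns this into
$$\frac{\eta_1}{n-N_1}\ge\frac1{n_U}+\sum_{i\ge2}\frac{\eta_i}{N_i-n}.$$
On $\{\eta_1\ge\tau\}$, the condition is most restrictive at $\eta=(\tau,1-\tau,0,\dots,0)$. As $n$ crosses $(N_1,N_2)$, the left side decreases from infinity and the right side increases to infinity. This gives the unique root. Dropping $1/n_U$ gives its limit. ∎
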